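# The Computational Threshold of Non-negative Matrix Factorization under Heavy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In Non-negative Matrix Factorization (NMF) under heavy noise, one observes $A=BC+N$ and seeks the $k$ columns of $B$. All that is known about $N$ is that its average over any $s$ fraction of the columns has $l_1$ norm at most $\eta$. Suppose each column of $B$ has a $w\ge s$ fraction of nearly pure records. Bhattacharyya, Goyal, Kannan and Pani (2016) recover $B$ to error $w$, provided that $\eta=O(w^2/k^8)$, that there are individually frequent dominant features, and that every record has a dominant basis vector.

We replace both dominance assumptions by a separation condition on $B$. For constant separation, our polynomial time algorithm **SDPNMF** tolerates $\eta=\Omega(\sqrt w)$, whatever the value of $k$. If the noise columns have $l_1$ norm $O(1)$, as in Topic Modeling, it tolerates $\eta=\Omega(\min\{1,\sqrt{w\log(1/s)}\})$. Under the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala, this second level is optimal up to a constant factor. The error is $O(\eta+\delta)$, where $\delta$ is the impurity of the nearly pure records, and this is unconditionally optimal. The main tool is a Grothendieck-type inequality that improves as $s$ decreases.

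## 1. Introduction

Noisy NMF models a $d\times n$ data matrix as $A=BC+N$. Here $B$ ($d\times k$) and $C$ ($k\times n$) are non-negative, the columns of $B$ sum to 1, and the columns of $C$ sum to at most 1. Rows of $A$ are called features, columns of $A$ records, and columns of $B$ basis vectors. We write $M_j$ for column $j$ of a matrix $M$, and $M_T$ for the *average* of the columns indexed by a set $T$. The error of an estimate $\hat B$, after the best reordering of its columns, is

$$\max_l\|\hat B_l-B_l\|_1. \tag{1}$$

Algorithms for separable NMF (Arora et al., 2012; Gillis & Luce, 2014) need each noise vector to be small. A short document does not have this property. Bhattacharyya et al. (2016) therefore proposed the *heavy noise* condition

$$\|N_T\|_1\le\eta\qquad\text{for all }T\subseteq[n]\text{ with }|T|\ge sn. \tag{2}$$

Their main theorem shows that an algorithm called TSVDNMF recovers $B$ under (2) and three structural assumptions. The noise it tolerates is small. Even with a $w=\Theta(1/k)$ fraction of nearly pure records per basis vector, it needs $\eta=O(k^{-10})$.

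Later work on latent polytopes (Bhattacharyya & Kannan, 2020a; Bakshi et al., 2021; Bhattacharyya et al., 2023) weakens the structural assumptions but changes the problem. It assumes a bound on the spectral norm of $N$, which (2) does not provide. Its error is Euclidean, which can cost a factor $\sqrt d$ in (1), and its tolerance loses a power of $k$. Bhattacharyya & Kannan (2020b) work in $l_1$, but study sample complexity rather than running time. In robust statistics, conditions like (2) are called resilience, and efficient $l_1$ algorithms are known for estimating a single mean (Steinhardt et al., 2018; Jain & Orlitsky, 2020).

**Problem Definition:** How large can $\eta$ in (2) be if $B$ is to be found in polynomial time, and how small can the error (1) then be made?

**Contributions:** We answer both questions up to constant factors for well separated $B$ and noise columns of bounded $l_1$ norm. The table treats the separation of $B$ as a constant, and $\gamma$ is the least frequency of a dominant feature.

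| | Additional assumptions | Order of $\eta$ | Error |
|---|---|---|---|
| TSVDNMF | dominant features, dominant basis vectors, $s=O(w/k^4)$ | $\min\{w^2/k^8,\ w^2\gamma^2,\ w^4\}$ | $w$ |
| Theorem 1(a) | none | $\sqrt w$ | $O(\eta+\delta)$ |
| Theorem 1(b) | bounded noise columns | $\min\{1,\sqrt{w\log(1/s)}\}$ | $O(\eta+\delta)$ |

- **An inequality for heavy noise.** We relax the largest $l_1$ norm of an average of $wn$ columns to a semidefinite program (SDP). Grothendieck's inequality bounds the loss by $O(1/\sqrt w)$. We show that one family of linear constraints saves a further factor $\sqrt{\log(1/s)}$, at the price of a small additive term (Lemma 2).

- **SDPNMF.** The algorithm needs no dominant features and no dominant basis vectors, and it is not given $k$ (Theorem 1). The loss of the relaxation affects the tolerated noise but not the error. When frequent dominant features do exist, a variant runs in time linear in the size of $A$ for fixed $k$ and $\gamma$ (Theorem 2).

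- **Matching lower bounds.** The error is optimal, including its dependence on the separation (Theorem 4). Under a published conjecture, recovery is hard at $\eta=7\sqrt{w\ln(1/s)}$, already for $k=2$ (Theorem 5). This barrier is computational, since $B$ remains identifiable up to constant $\eta$ (Theorem 3).

## 2. Heavy noise is small in a semidefinite norm

Fix integers $1\le t\le m\le n/2$, and put $s=t/n$ and $w=m/n$. For a $d\times n$ matrix $E$, define

$$\|E\|_{\rm sdp}=\frac1m\max\sum_{i,j}E_{ij}\langle u_i,v_j\rangle ,$$

where the maximum is over Euclidean vectors $u_1,\dots,u_d,v_1,\dots,v_n$ satisfying

$$|u_i|=1,\qquad |v_j|\le1,\qquad \sum_j|v_j|^2\le m,\qquad |\langle u_i,v_j\rangle|\le|v_j|^2. \tag{3}$$

The constraints are linear in the Gram matrix, so this is an SDP. Given a set $T$ of size $m$, take the one-dimensional vectors $v_j=\mathbf 1\{j\in T\}$ and the best signs $u_i=\pm1$. This gives

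$$\|E_T\|_1\le\|E\|_{\rm sdp}\qquad\text{whenever }|T|=m. \tag{4}$$

The next two lemmas go in the opposite direction. All lemmas and theorems are proved in the Supplement.

**Arbitrary Heavy Noise:** Here single columns may be far larger than the data.

**Lemma 1.** *If $N$ satisfies (2), then $\|N\|_{\rm sdp}\le18\eta/\sqrt w$.*

This follows quickly from Grothendieck's inequality, used in the manner of Alon & Naor (2006) and Guédon & Vershynin (2016). It is close in spirit to the passage from first to second moments in Steinhardt et al. (2018). It does not use the last constraint in (3).

**Bounded Heavy Noise:** That constraint gives our main inequality.

**Lemma 2.** *Suppose $N$ satisfies (2) and $\|N_j\|_1\le L$ for all $j$. Then for every $0<\tau\le\min\{1,\frac14\sqrt{w\ln(1/s)}\}$,*

$$\|N\|_{\rm sdp}\le\frac{53\,\eta}{\tau}+4L\tau^2 .$$

The proof rounds the $u_i$ by taking sines of Gaussian projections, and weights each record by a Gaussian likelihood ratio. These weights concentrate on few records, which (2) permits down to a fraction $s$. The idea of gaining from the tail of a Gaussian rounding goes back to the Max $k$-CSP algorithm of Charikar et al. (2009).

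**Multinomial Noise:** Documents have $L=2$. We will need the following quantitative form of the observation in Bhattacharyya et al. (2016) that they satisfy (2).

**Lemma 3.** *Let each column of $A$ be the average of $r$ random standard basis vectors, with all $nr$ vectors independent. If $t\ge d$, then with probability at least $1-(2/e)^d$ the matrix $A-\mathbb EA$ satisfies (2) with $\eta=\sqrt{2\ln(e^2/s)/r}$.*

## 3. Exposed NMF model

Put $B_0=0$ and $K=\operatorname{conv}(B_0,B_1,\dots,B_k)$. Every column of $BC$ lies in $K$. The model has parameters $p,\lambda\in(0,1]$ and $\delta,\eta\ge0$, and makes three assumptions.

**E1. Exposed Basis Vectors.** For each $l\in[k]$ there is a vector $x_l$ with $\|x_l\|_\infty\le1/p$ such that

$$\lambda\le x_l\cdot(B_l-B_{l'})\le1\qquad\text{for all }l'\in\{0,\dots,k\}\setminus\{l\}.$$

**E2. Nearly Pure Records.** For each $l\in[k]$ there is a set $P_l$ of $m$ records with $C_{lj}\ge1-\delta$ for all $j\in P_l$.

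**E3. Noise.** $N$ satisfies (2).

E2 and E3 are assumptions D3 and D4 of Bhattacharyya et al. (2016), with the parameters decoupled. Their assumption D2, a dominant basis vector in every record, is dropped.

Their assumption D1 asks for disjoint feature sets $S_l$ with three properties:

- (a) $B_{il'}\le\rho B_{il}$ for $i\in S_l$ and $l'\ne l$;
- (b) $\sum_{i\in S_l}B_{il}\ge p_0$;
- (c) $B_{il}\ge\gamma$ for $i\in S_l$.

Parts (a) and (b) already give E1 with $p=p_0$ and $\lambda=1-\rho$, by taking $x_l=\mathbf 1_{S_l}/\sum_{i\in S_l}B_{il}$.

E1 is much more general. Suppose only that each $B_l$ is at $l_1$ distance at least $\kappa$ from the convex hull of the other vertices of $K$. By duality, E1 holds with $p=1$ and $\lambda=\kappa/2$. In particular, $B$ need not have rank $k$.

Throughout, we write

$$\mu=\delta+\eta/p,\qquad \varepsilon=2^{-14}\lambda^2 .$$

## 4. SDPNMF: An SDP based algorithm for NMF

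The algorithm measures distances in norms adapted to the data. For a polytope or finite set $W\subset\mathbb R^d$, let $\|\cdot\|_W$ be the norm with unit ball

$$U_W=\operatorname{conv}\big((W-W)\cup\{z:\|z\|_1\le p\}\big).$$

Its dual norm is

$$\|x\|_W^*=\max\Big\{\max_{z,z'\in W}x\cdot(z-z'),\ p\|x\|_\infty\Big\}.$$

We also use the subset smoothed polytope of Bhattacharyya & Kannan (2020a), with the origin added:

$$Z=\operatorname{conv}\big(\{0\}\cup\{A_T:|T|=m\}\big)=\Big\{Ay:\ 0\le my_j\le\sum_{j'}y_{j'}\le1\text{ for all }j\Big\}.$$

**SDPNMF. Input:** $A,m,p,\lambda$. **Output:** Basis matrix $\hat B$.

1. **Denoise:** Among matrices $X$ with every column in $Z+2\varepsilon U_Z$, find one that minimizes $\|A-X\|_{\rm sdp}$ to within $\varepsilon p$. Let $Q=\{0,X_1,\dots,X_n\}$.
2. **Find Rough Vertices:** Apply the Vertex Procedure below to $Q$. Call the resulting points $q_1,\dots,q_k$, and put $q_0=0$.
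3. **Find Exposing Directions:** For each $l\ge1$, let $\hat x_l$ maximize $\min_{l'\in\{0,\dots,k\}\setminus\{l\}}x\cdot(q_l-q_{l'})$ subject to $\|x\|_Q^*\le1$.
4. **Average:** Let $T_l$ index the $m$ largest values of $\hat x_l\cdot A_j$. Return $\hat B_l=A_{T_l}$.

### 4.1. Vertex Procedure

Distances are in $\|\cdot\|_Q$. Put $R=\lambda/32$ and $h=8\varepsilon$.

1. For $q\in Q$, let $F(q)$ be the convex hull of the origin and the points of $Q$ at distance more than $R$ from $q$.
2. Mark $q$ if its distance from $F(q)$ exceeds $4h$.
3. Return a maximal set of marked points with pairwise distances greater than $4R$.

**Remark.** The sets $Z$, $U_Z$ and $U_Q$ are projections of polytopes with polynomially many explicit constraints. The objective in the denoising step is convex and is evaluated by an SDP. For rational input, the ellipsoid method therefore performs that step in polynomial time (Grötschel et al., 1988). The other steps need only linear programming and sorting.

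**Theorem 1.** *Assume **E1–3** with $\delta\le\varepsilon/2$, where $\varepsilon=2^{-14}\lambda^2$. Suppose that one of the following holds.*

*(a) $\eta\le\varepsilon p\sqrt w/18$.*

*(b) $\|N_j\|_1\le L$ for all $j$, and*

$$\eta\le\frac{\varepsilon p}{106}\,\min\Big\{1,\ \tfrac14\sqrt{w\ln(1/s)},\ \sqrt{\varepsilon p/(8L)}\Big\}.$$

*Then **SDPNMF** runs in deterministic polynomial time and returns exactly $k$ vectors. After reordering, they satisfy*

$$\|\hat B_l-B_l\|_1\le\frac{25}{\lambda}\Big(\delta+\frac\eta p\Big)\qquad\text{for all }l. \tag{5}$$

**Intuition for the algorithm.** Every feasible $X$ has its columns near $K$, because all averages of $m$ records are near $K$. The matrix $BC$ is feasible, so Section 2 bounds the optimal residual. By (4), the residual then has a small average on each unknown set $P_l$. Hence $\operatorname{conv}Q$ also reaches every vertex of $K$. This approximation is coarse, since it carries the loss of the relaxation, so we use it only to choose directions. The last step averages the original records, where (2) applies without loss.

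**Discussion:** The main theorem of Bhattacharyya et al. (2016) has $w=\varepsilon_0$, $s=\delta=\varepsilon_4$ and $\eta=\varepsilon_4^2$, up to rounding of set sizes. Its error is $\varepsilon_0$, and its hypotheses imply

$$\varepsilon_4\le\min\Big\{\frac{\varepsilon_0^2}4,\ \frac{\varepsilon_0p_0}{16k^4},\ \frac{\varepsilon_0\gamma}{40}\Big\}.$$

Whenever $\varepsilon_0\le(1-\rho)/128$, these bounds imply the hypotheses of Theorem 1(a). The error (5) is then at most $12.5\,\varepsilon_0^2/(1-\rho)<\varepsilon_0/10$. For $w=\Theta(1/k)$ and constant $p_0,\rho$, the tolerated noise rises from $O(k^{-10})$ to $\Omega(k^{-1/2})$, and to $\Omega(\sqrt{(\log k)/k})$ for bounded columns. The tolerated impurity rises from $O(k^{-5})$ to a constant.

Several steps have precedents. Reconstructing each point as a well spread average of other points is from Steinhardt et al. (2018), who control the residual through second moments. The Vertex Procedure adapts the robust loners of Arora et al. (2012) and the soft convex hull of Bhattacharyya et al. (2023). The final averaging is subset smoothing, and is also how TSVDNMF ends.

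SDPNMF does not match the $O((n+d)^2k)$ running time of TSVDNMF. At the low noise levels that TSVDNMF handles, however, the SDP can be skipped.

**Theorem 2.** *Assume D1(a–c), **E2** and **E3**. Put $\lambda=1-\rho$ and $p=\max\{p_0,\gamma\}$, and suppose $\delta+\eta/\gamma\le\lambda\varepsilon$. Given $\gamma$ as well, one can achieve (5) with $O(nd+nk^2/\gamma^2)$ arithmetic operations and $\operatorname{poly}(k/\gamma)$ linear programs, each with $\operatorname{poly}(k/\gamma)$ variables and constraints.*

### 4.2. Identifiability of Exposed NMF

With unlimited time, the dependence on $w$ and $s$ disappears.

**Theorem 3.** *Assume **E1–3** and $\mu\le\varepsilon$. Then an exponential time algorithm achieves (5). Consequently, any two factorizations of $A$ satisfying **E1–3** with these parameters have the same $k$, and their basis vectors can be matched within $l_1$ distance $50\mu/\lambda$.*

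This is uniqueness within the model. It rests on the family of all subset averages, as does the work of Bhattacharyya & Kannan (2020b). We include it to show that the barrier in Theorem 5 is computational.

## 5. Lower bounds

### 5.1. The error is optimal

**Theorem 4.** *Let $\lambda\le1/4$, $\mu\le\lambda/2$ and $n\ge5m$. There is a matrix $A$ with two factorizations, both satisfying **E1–3** with $k=d=4$, such that every estimate has error at least $\mu/(32\lambda)$ for one of them.*

### 5.2. The noise tolerance is optimal

A *clause* is an ordered list of $r$ literals on distinct variables, chosen from $D$ Boolean variables. Let $\nu$ be a distribution on $\{\pm1\}^r$ and let $\sigma$ be an assignment. To draw a *planted clause*, choose its variables uniformly, draw $z\sim\nu$, and choose the signs so that the literals have truth values $z$ under $\sigma$.

**Conjecture 1** (Feldman et al., 2018). *Fix $r$ and a non-uniform distribution $\nu_0$ on $\{\pm1\}^r$ under which every pair of coordinates is uniform. Let $\nu$ be the equal mixture of $\nu_0$ and the uniform distribution. No randomized polynomial time algorithm, given $O(D)$ independent clauses, can decide with success probability $2/3$ whether they are uniform or planted for some unknown $\sigma$.*

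This is a special case of Conjecture 1.5 in the arXiv version of that paper, which asserts that $\tilde\Omega(D^{3/2})$ clauses are needed here. The same paper proves corresponding lower bounds for statistical algorithms.

**Theorem 5.** *Assume Conjecture 1. Fix $0<s\le w\le1/32$, and take $m=\lceil wn\rceil$ and $t=\lceil sn\rceil$. No randomized polynomial time algorithm achieves error at most $1/10$, with probability $3/4$, on all instances of **E1–3** with*

$$k=2,\qquad p=\lambda=\tfrac12,\qquad\delta=0,\qquad\max_j\|N_j\|_1\le2,\qquad\eta=7\sqrt{w\ln(1/s)}.$$

*This holds even if every record is pure and D1 holds with $\rho=p_0=1/2$ and $\gamma=1/d$.*

For these values of $p,\lambda,\delta$ and $L=2$, Theorem 1(b) gives error below $1/10$ whenever $\eta\le c\min\{1,\sqrt{w\ln(1/s)}\}$, where $c>0$ is an absolute constant. At $\eta=1$ recovery is impossible, since $N=-BC$ is allowed. So the upper and lower bounds match in order.

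## 6. Conclusion

Consider well separated basis vectors and noise columns of bounded $l_1$ norm. Polynomial time recovery with optimal error is possible up to a heavy noise level of order $\min\{1,\sqrt{w\log(1/s)}\}$. Under Conjecture 1, it is possible no further.

For unbounded noise columns, a factor of at most $O(\sqrt{\log(1/s)})$ remains between Theorem 1(a) and Theorem 5. We also leave open the best dependence of the tolerance on $\lambda$, and whether the threshold can be reached in nearly linear time.

## References

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.

Arora, S., Ge, R., Kannan, R., and Moitra, A. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

Austrin, P. and Mossel, E. Approximation resistant predicates from pairwise independence. *Computational Complexity*, 18(2), 2009.

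Bakshi, A., Bhattacharyya, C., Kannan, R., Woodruff, D. P., and Zhou, S. Learning a latent simplex in input-sparsity time. In *ICLR*, 2021.

Bhattacharyya, C., Goyal, N., Kannan, R., and Pani, J. Non-negative matrix factorization under heavy noise. In *ICML*, 2016.

Bhattacharyya, C. and Kannan, R. Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz(data)})$ time via subset smoothing. In *SODA*, 2020a.

Bhattacharyya, C. and Kannan, R. Near-optimal sample complexity bounds for learning latent $k$-polytopes and applications to ad-mixtures. In *ICML*, 2020b.

Bhattacharyya, C., Kannan, R., and Kumar, A. Random separating hyperplane theorem and learning polytopes. arXiv:2307.11371, 2023.

Charikar, M., Makarychev, K., and Makarychev, Y. Near-optimal algorithms for maximum constraint satisfaction problems. *ACM Transactions on Algorithms*, 5(3), 2009.

Feldman, V., Perkins, W., and Vempala, S. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 47(4), 2018. arXiv:1311.4821.

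Gillis, N. and Luce, R. Robust near-separable nonnegative matrix factorization using linear optimization. *JMLR*, 15, 2014.

Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Guédon, O. and Vershynin, R. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165, 2016.

Jain, A. and Orlitsky, A. Optimal robust learning of discrete distributions from batches. In *ICML*, 2020.

Krivine, J.-L. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

Steinhardt, J., Charikar, M., and Valiant, G. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

# Supplement

## A. Proofs for Section 2

We first extend (2) to weighted sums. Every set $T$ satisfies $\|N\mathbf 1_T\|_1\le\eta(|T|+2t)$. For $|T|\ge t$ this follows from (2). Otherwise, choose a disjoint set $T'$ of size $t$, and apply (2) to both $T\cup T'$ and $T'$.

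A non-negative vector $y$ equals $\int_0^{\|y\|_\infty}\mathbf 1_{\{j:y_j>a\}}\,da$. Therefore

$$\|Ny\|_1\le\eta\big(\|y\|_1+2t\|y\|_\infty\big)\qquad\text{for all }y\ge0. \tag{6}$$

**Proof of Lemma 1.** We use Grothendieck's inequality with the constant of Krivine (1979). For any real matrix $M$ and vectors $u_i,v_j$ of length at most 1,

$$\sum_{i,j}M_{ij}\langle u_i,v_j\rangle\le1.8\max_{y_j=\pm1}\|My\|_1 .$$

Fix vectors satisfying (3), and put $a_j=\sum_iN_{ij}u_i$. Let $T$ index the $m$ longest $a_j$. For a sign vector $y$ supported on $T$, applying (6) to its positive and negative parts gives $\|Ny\|_1\le\eta(m+4t)\le5\eta m$.

Apply Grothendieck's inequality to the columns in $T$, with unit vectors parallel to the $a_j$. It gives $\sum_{j\in T}|a_j|\le9\eta m$. Hence $|a_j|\le9\eta$ for $j\notin T$. Since $\sum_j|v_j|\le\sqrt{nm}$,

$$\sum_j\langle a_j,v_j\rangle\le9\eta m+9\eta\sqrt{nm}\le18\eta m/\sqrt w.\qquad\square$$

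**Proof of Lemma 2.** Fix vectors satisfying (3). Define

$$y_j=|v_j|^2+w,\qquad z_j=\tau v_j/y_j,\qquad\theta_{ij}=\langle u_i,z_j\rangle .$$

Then $w\le y_j\le2$, $\sum_jy_j\le2m$ and $|z_j|^2\le\tau^2/y_j$. The last constraint in (3) gives $|\theta_{ij}|\le\tau$.

*Rounding.* Let $g$ be a standard Gaussian vector, and set

$$\chi_i=\sin\langle g,u_i\rangle,\qquad Y_j=y_j\exp\big(\langle g,z_j\rangle-|z_j|^2/2\big).$$

For bounded measurable $f$, a shift of the Gaussian density gives

$$\mathbb E[Y_jf(g)]=y_j\,\mathbb Ef(g+z_j). \tag{7}$$

In particular, $\mathbb EY_j=y_j$ and $\mathbb E[\chi_iY_j]=e^{-1/2}y_j\sin\theta_{ij}$.

*Large weights contribute little.* Put $H=2e^2w/s$. We claim that

$$\mathbb E\big[Y_j\mathbf 1\{Y_j>H\}\big]\le y_j\tau^4. \tag{8}$$

This is clear if $z_j=0$, so assume $z_j\ne0$. Let

$$b_j=\ln(H/y_j),\qquad b=\ln(H/w)=\ln(2e^2/s),\qquad\zeta=\frac{wb}{16\tau^2}\ge1 .$$

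The functions $y\ln(H/y)$ and $y\ln^2(H/y)$ increase on $(0,H/e^2]$, an interval that contains $[w,2]$. Thus $y_jb_j\ge wb$ and $y_jb_j^2\ge wb^2$. The first of these gives $|z_j|^2\le\tau^2/y_j\le b_j$. By (7) and the Gaussian tail bound,

$$\frac{\mathbb E[Y_j\mathbf 1\{Y_j>H\}]}{y_j}=\Pr\Big(\langle g,z_j\rangle>b_j-\frac{|z_j|^2}2\Big)\le\exp\Big(-\frac{b_j^2}{8|z_j|^2}\Big)\le\exp\Big(-\frac{wb^2}{8\tau^2}\Big)=e^{-2\zeta b}.$$

Since $b\ge2$ and $w\ge s$, we have $wb\ge2s=4e^2e^{-b}\ge16e^{-b}$. Hence $\tau^2\ge e^{-b}/\zeta\ge e^{-\zeta b}$. This proves (8).

*Applying the noise condition.* Split $Y_j$ into $\min\{Y_j,H\}$ and the remainder. Use (6) on the first part, and use (8) with $\|N_j\|_1\le L$ on the second. Since $|\chi_i|\le1$ and $\tau\le1$,

$$e^{-1/2}\sum_{i,j}N_{ij}y_j\sin\theta_{ij}=\mathbb E[\chi\cdot NY]\le\eta(2m+2tH)+2mL\tau^4\le32\eta m+2mL\tau^3 .$$

Here we used $2tH=4e^2m$. Finally, $|\theta_{ij}-\sin\theta_{ij}|\le\tau^3/6$, so

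$$\tau\sum_{i,j}N_{ij}\langle u_i,v_j\rangle=\sum_{i,j}N_{ij}y_j\theta_{ij}\le\sqrt e\,(32\eta m+2mL\tau^3)+\frac{mL\tau^3}3\le53\eta m+4mL\tau^3 .$$

Divide by $\tau m$. $\square$

**Proof of Lemma 3.** Put $N=A-\mathbb EA$. Fix $x\in\{\pm1\}^d$ and a set $T$ of size $t$. Then $x\cdot A_T$ is an average of $rt$ independent signs. Hoeffding's inequality gives

$$\Pr(x\cdot N_T>\eta)\le e^{-rt\eta^2/2}=(s/e^2)^t.$$

There are at most $2^d(e/s)^t$ pairs $(x,T)$, so the failure probability is at most $2^de^{-t}\le(2/e)^d$. An average over a larger set is a convex combination of averages over sets of size $t$. $\square$

## B. Proofs for Section 4

In the norm $\|\cdot\|_K$, the set $K$ has diameter at most 1, and $\|z\|_K\le\|z\|_1/p$ for all $z$. Assumption E1 gives $\|x_l\|_K^*\le1$. Lemmas 4–7 assume E1–3. They use the normalization of $B$ only through $\|B_l\|_1\le1$.

Call a set $W$ *$a$-close* if $\operatorname{conv}W$ is within Hausdorff distance $a$ of $K$ in $\|\cdot\|_K$. The widths of $W$ and $K$ in a direction $x$ then differ by at most $2a\|x\|_K^*$. So for $a\le1/4$,

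$$\tfrac12\|x\|_K^*\le\|x\|_W^*\le\tfrac32\|x\|_K^*,\qquad\tfrac23\|z\|_K\le\|z\|_W\le2\|z\|_K. \tag{9}$$

The second pair of inequalities follows from the first by duality.

**Lemma 4.** *We have $\|A_{P_l}-B_l\|_K\le\mu$ for each $l\in[k]$, and $Z$ is $\mu$-close.*

*Proof.* For $|T|=m$, the point $A_T$ is within $\eta/p$ of $(BC)_T\in K$. By E2, $(BC)_{P_l}=(1-\delta)B_l+\delta z$ for some $z\in K$, and this point is within $\delta$ of $B_l$. Both $Z$ and $K$ contain the origin. The claims follow by convexity. $\square$

**Lemma 5.** *If $\mu\le\varepsilon$ and $\|N\|_{\rm sdp}\le\varepsilon p$, then the set $Q$ found in Step 1 is $4\varepsilon$-close.*

*Proof.* Lemma 4 and (9) give $K\subseteq Z+2\varepsilon U_Z$. So $BC$ is feasible, and $\|A-X\|_{\rm sdp}\le2\varepsilon p$. By (4) and Lemma 4,

$$\|X_{P_l}-B_l\|_K\le2\varepsilon+\mu\le3\varepsilon .$$

Thus every point of $K$ is within $3\varepsilon$ of $\operatorname{conv}Q$. Conversely, (9) puts each $X_j$ within $3\varepsilon$ of $Z$, and hence within $4\varepsilon$ of $K$. $\square$

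**Lemma 6.** *Let $Q$ be a finite $4\varepsilon$-close set containing the origin. The Vertex Procedure returns exactly $k$ points. After reordering, $\|q_l-B_l\|_Q\le2R$ for all $l$.*

*Proof.* All distances are in $\|\cdot\|_Q$. By (9), $K$ has diameter at most 2 and is within Hausdorff distance $h$ of $\operatorname{conv}Q$. Also by (9), the affine function

$$f_l(z)=\tfrac12\,x_l\cdot(B_l-z)$$

is 1-Lipschitz. Our constants satisfy $\lambda R=64h$.

Write $z\in K$ as a convex combination of the vertices, with weight $c$ on $B_l$. Then $f_l(z)\ge(1-c)\lambda/2$ and $\|z-B_l\|_Q\le2(1-c)$, so $\|z-B_l\|_Q\le4f_l(z)/\lambda$. Each point of $Q$ is within $h$ of $K$. Hence

$$\|q-B_l\|_Q\le\frac4\lambda\big(f_l(q)+2h\big)\qquad\text{for all }q\in Q. \tag{10}$$

For each $l\in[k]$, choose a distribution $\pi_l$ on $Q$ whose mean is within $h$ of $B_l$. Then $\mathbb E_{\pi_l}f_l\le h$.

*Each $B_l$ has a marked point nearby.* Some $q\in Q$ has $f_l(q)\le h$. By (10), it is within $12h/\lambda\le R/2$ of $B_l$.

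Any $q'\in Q$ farther than $R$ from $q$ is therefore farther than $R/2$ from $B_l$. For such a point, (10) gives $f_l(q')\ge\lambda R/8-2h=6h$. Also $f_l(0)\ge\lambda/2\ge6h$. So $q$ is at distance at least $5h$ from $F(q)$, and it is marked.

*Each marked point is near some $B_l$.* Suppose $q$ is farther than $2R$ from all of $B_1,\dots,B_k$. Put

$$\Delta=\max_{q'\in Q}\operatorname{dist}(q',F(q)).$$

By (10), the mean distance from $B_l$ under $\pi_l$ is at most $12h/\lambda\le R/2$. Points of $Q$ outside $F(q)$ are within $R$ of $q$, and so farther than $R$ from $B_l$. By Markov's inequality, they have $\pi_l$-mass at most $1/2$.

Distance to a convex set is a convex function, so $\operatorname{dist}(B_l,F(q))\le h+\Delta/2$. Since $0\in F(q)$, the same bound holds for every point of $K$. Every point of $Q$ is within $h$ of $K$, so $\Delta\le2h+\Delta/2$. Thus $\Delta\le4h$, and $q$ is not marked.

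*One point is returned for each $l$.* For $l\ne l'$ we have $\|B_l-B_{l'}\|_Q\ge f_l(B_{l'})\ge\lambda/2=16R$. The marked points therefore form $k$ non-empty groups of diameter at most $4R$, at mutual distance at least $12R$. The procedure keeps exactly one point from each group. $\square$

**Lemma 7.** *For $Q$ as in Lemma 6, Steps 2–4 produce sets $T_l$ on which the average of $C_{lj}$ is at least $1-12\mu/\lambda$. Consequently, (5) holds.*

*Proof.* The vector $x_l/2$ is feasible in Step 3. By Lemma 6, its value is at least $\lambda/2-4R$. Applying Lemma 6 again to the optimal vector gives

$$\hat x_l\cdot(B_l-B_{l'})\ge\lambda/2-8R=\lambda/4\qquad\text{for all }l'\in\{0,\dots,k\}\setminus\{l\}.$$

We have $\|\hat x_l\|_\infty\le1/p$, and (9) gives $\|\hat x_l\|_K^*\le2$. By the choice of $T_l$ and Lemma 4,

$$\hat x_l\cdot(BC)_{T_l}\ge\hat x_l\cdot A_{T_l}-\frac\eta p\ge\hat x_l\cdot A_{P_l}-\frac\eta p\ge\hat x_l\cdot B_l-3\mu .$$

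Let $c$ be the average of $C_{lj}$ over $T_l$. Then $(BC)_{T_l}$ is a convex combination of $B_0,\dots,B_k$ with weight $c$ on $B_l$. The two displays give $(1-c)\lambda/4\le3\mu$. Finally,

$$\|A_{T_l}-B_l\|_1\le2(1-c)+\eta\le25\mu/\lambda.\qquad\square$$

**Proof of Theorem 1.** In both cases $\eta/p\le\varepsilon/2$, so $\mu\le\varepsilon$. In case (a), Lemma 1 gives $\|N\|_{\rm sdp}\le\varepsilon p$. In case (b), apply Lemma 2 with $\tau$ equal to the minimum in the hypothesis. Each of the two terms is at most $\varepsilon p/2$, so the same bound holds. Lemmas 5–7 complete the proof. $\square$

**Proof of Theorem 2.** Each $S_l$ is non-empty, so E1 holds with the stated $p$. Put $\mu'=\delta+\eta/\gamma$. Then $\mu\le\mu'\le\lambda\varepsilon$.

For each row $i$, let $T^i$ index its $m$ largest entries. Let $I$ be the set of rows for which these entries average at least $\gamma/2$.

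If $i\in S_l$, comparison with $P_l$ shows that this average is at least $(1-\delta)B_{il}-\eta\ge\gamma/2$. So $S_l\subseteq I$. Conversely, $i\in I$ implies $\max_lB_{il}\ge\gamma/2-\eta\ge\gamma/4$. So $|I|\le4k/\gamma$.

Restrict all vectors to the rows in $I$. This preserves E1–3, because $x_l$ is supported on $S_l$. Take

$$Q=\{0\}\cup\{A_{T^i}:i\in I\}.$$

Every point of $Q$ is within $\mu$ of $K$ in $\|\cdot\|_K$. For $i\in S_l$, let $c$ be the average of $C_{lj}$ over $T^i$. Row $i$ gives

$$\big(c+\rho(1-c)\big)B_{il}\ge(1-\delta)B_{il}-2\eta .$$

Hence $1-c\le2\mu'/\lambda\le2\varepsilon$, and $\|A_{T^i}-B_l\|_K\le3\varepsilon$. So $Q$ is $4\varepsilon$-close.

Run Steps 2–4 on the restricted data, but return the averages of the full records over the sets $T_l$. The bound on the weights in Lemma 7 gives (5) for the full vectors.

Selecting the sets $T^i$ takes $O(nd)$ operations. Forming $Q$ and scoring the records take $O(n|I|^2)$, since $k\le|I|$. The final averages take $O(kmd)=O(nd)$, since the $P_l$ are disjoint. The number and dimensions of the linear programs are polynomial in $|I|$. $\square$

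**Proof of Theorem 3.** By Lemma 4, the set $Q=\{0\}\cup\{A_T:|T|=m\}$ is $\varepsilon$-close. Apply Lemmas 6 and 7. The output depends only on $A,m,p,\lambda$, so it is close to the basis of every factorization satisfying the assumptions. $\square$

## C. Proofs for Section 5

**Proof of Theorem 4.** Identify $(a,b)\in[-1,1]^2$ with the probability vector

$$z=\tfrac14(1+a,\ 1-a,\ 1+pb,\ 1-pb).$$

The $l_1$ distance between two such vectors is $(|a-a'|+p|b-b'|)/2$. For $0\le\xi\le1/4$, let the bases $B^+$ and $B^-$ consist of

$$V_1=(-1,0),\qquad V_2=(1,0),\qquad V_3^\pm=(\pm\xi,2\lambda),\qquad V_4=(0,-1).$$

The functions $a/2=z_1-z_2$ and $b/2=(z_3-z_4)/p$ are linear in $z$, with coefficients at most $1/p$ in absolute value. Both bases satisfy E1, with the functionals $-a/2$, $a/2$, $b/2$ and $-b/2$ in that order.

Since $(1-\xi)/(1+\xi)\ge1-2\xi$, both quadrilaterals contain the rectangle

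$$\Gamma=\{(a,b):|a|\le\xi,\ -3/4\le b\le2\lambda(1-2\xi)\}.$$

The data consist of at least $m$ copies of each of five points $V_1,V_2,V_4,G^+,G^-$. We choose $\xi$ and $G^\pm$ in one of two ways.

- If $\delta\ge\eta/p$, take $\xi=\delta/(4\lambda)$ and $G^\pm=(1-\delta)V_3^\pm+\delta V_4$. Both points lie in $\Gamma$, so both bases explain the data with $N=0$.
- Otherwise, take $\xi=\eta/(2p\lambda)$ and $G^\pm=V_3^\pm$. Both points are within $l_1$ distance $2p\lambda\xi=\eta$ of $\Gamma$. So both bases explain the data with $\|N_j\|_1\le\eta$ for all $j$.

In each case, the copies of $G^\pm$ are the nearly pure records for $V_3^\pm$, and $\mu/(8\lambda)\le\xi\le1/4$.

Comparing $a$-coordinates shows that $V_3^+$ is at $l_1$ distance at least $\xi/2$ from every column of $B^-$. Any estimate therefore has error at least $\xi/4\ge\mu/(32\lambda)$ for one of the two bases. $\square$

**Proof of Theorem 5.** Let $r$ be the largest odd integer with $r+1\le1/(4w)$. Then $r\ge7$ and $r\ge1/(8w)$.

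Let $\nu_0$ put mass $1/(r+1)$ on the all-ones string, and spread the rest uniformly over the strings with coordinate sum $-1$. This distribution is exchangeable, and the coordinate sum has mean 0 and second moment $r$. So every pair of coordinates is uniform. It is the symmetrized Hadamard code, a standard choice in hardness of approximation (see Austrin & Mossel, 2009).

*The data matrix.* Use the $d=2D$ literals as features, and put $n=\lceil d/s\rceil$, so that $t\ge d$. Given $n$ clauses, let $A_j$ be the uniform distribution on the literals of clause $j$.

*Planted clauses satisfy the model.* Let $B_1$ be uniform on the literals true under $\sigma$, and let $B_2$ be uniform on all literals. Take $S_1$ and $S_2$ to be the true and the false literals. Then D1 holds with $\rho=p_0=1/2$ and $\gamma=1/d$. Hence E1 holds with $p=\lambda=1/2$.

A clause comes from one of three components of $\nu$: all ones, sum $-1$, or uniform. Set $C_j=e_1$ for the first component and $C_j=e_2$ for the other two, and let $N=A-BC$. Clearly $\|N_j\|_1\le2$. The first component has probability $1/(2r+2)\in[2w,1/16]$. So E2 holds with $\delta=0$, with probability $1-o(1)$ as $D\to\infty$.

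To check E3, first suppose that the variables in each clause are drawn independently, with repetition allowed. Condition on the component of each clause, and also on the string $z$ for clauses in the second component. All $nr$ literals are then independent.

In the first and third components, $\mathbb EA_j=(BC)_j$. In the second, $\|\mathbb EA_j-(BC)_j\|_1=1/r$. By Lemma 3, with probability $1-o(1)$, every set $T$ with $|T|\ge t$ satisfies

$$\|N_T\|_1\le\sqrt{\frac{2\ln(e^2/s)}r}+\frac1r\le(4\sqrt2+1)\sqrt{w\ln(1/s)} .$$

Now redraw, without repetition, the variables of any clause in which a variable repeats. This gives exactly the planted distribution. The expected number of changed clauses is at most $nr^2/D=O(1)$. With probability $1-o(1)$ at most $\sqrt n$ clauses change, and then each such $N_T$ moves by at most $2\sqrt n/t=o(1)$. Since $4\sqrt2+1<7$, E3 holds with the stated $\eta$.

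*The distinguisher.* Suppose a recovery algorithm exists. Run it on $A$ for its allotted time, and answer "uniform" unless it returns two vectors. Turn each vector into an assignment by making true, for each variable, the literal with the larger coordinate.

Draw $n$ fresh clauses. Answer "planted" if, under either assignment, the fraction of fresh clauses with all literals true exceeds $2\cdot2^{-r}$. Otherwise answer "uniform".

For uniform clauses, this fraction is $2^{-r}+o(1)$ for both assignments, with probability $1-o(1)$.

For planted clauses, with probability at least $3/4-o(1)$, one returned vector is within $1/10$ of $B_1$. Each wrongly assigned variable contributes at least $1/D$ to that distance. So the corresponding assignment agrees with $\sigma$ on at least $0.9D$ variables. A fresh clause then has all its literals true with probability at least

$$\frac{0.9^r-o(1)}{2(r+1)}\ge3\cdot2^{-r},$$

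because $1.8^r>6(r+1)$ for $r\ge7$.

The test therefore succeeds with probability at least $3/4-o(1)$ in both cases. It uses $2n=O(D)$ clauses, contradicting Conjecture 1. $\square$
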